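\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[square,semicolon]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pareto}{\operatorname{Pareto}}
\newcommand{\Front}{\mathcal S^\star}
\newcommand{\EmpFront}[1]{\widehat{\mathcal S}^{\star}_{#1}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Luck}{\mathsf{Luck}}
\newcommand{\csel}{c_{\mathrm{sel}}}
\newcommand{\Tpoly}{T_0^{\mathrm{poly}}}

\title{A Short Pathwise Analysis of Bayesian Anytime\\ Pareto Set Identification}
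\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An anytime algorithm for Pareto Set Identification needs an error guarantee that holds whichever horizon its user picks. Saerens et al.\ proved such a guarantee for \textit{Top-Two Pareto Front Thompson Sampling} (TTPFTS): its error probability decays polynomially in the number of rounds. In this work, we give a short proof of their theorem. We call a round \textit{lucky} for an arm when the algorithm's random seeds favor that arm, a property that does not involve the history. Lucky rounds arrive like successes of independent coin flips, and a deterministic argument turns them into pulls. The proof consists of three elementary lemmas and one choice of parameter, and uses no martingale or correlation inequality. It recovers the theorem with its original constants and horizon. Finally, for $K$ arms and $d$ objectives, it improves the exponent by the factor $(K-1)/\min\{d,K-1\}$.
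\end{abstract}

\section{Introduction}
In a \textit{Multi-Armed Bandit} (MAB), a learner gathers information about $K$ unknown distributions, or arms, by sampling one of them per round \citep{lattimore2020}. When each sample is scored on several criteria, the problem becomes a \textit{Multi-Objective Multi-Armed Bandit} (MOMAB) \citep{drugan2013}, and the role of the best arm passes to the set $\Front$ of undominated arms. Finding this set is the task of \textit{Pareto Set Identification} (PSI) \citep{auer2016}. We consider its \textit{anytime} version, in which the learner is not told the horizon and must hold an estimate of $\Front$ at all times.

\paragraph{Related work.}
PSI has been analyzed with fixed confidence \citep{auer2016,kone2023} and with a fixed budget \citep{kone2024}. For the anytime version, \citet{saerens2026} built \textit{Top-Two Pareto Front Thompson Sampling} (TTPFTS) on the top-two principle of \citet{russo2016}. Their main theorem, the Mixed-front Bound, gives a polynomial rate with explicit constants. Its proof, the only one we know of, uses more than twenty lemmas. It bounds the probability, conditional on the history, of selecting a least-pulled arm, and converts this into a count bound through a potential function and an auxiliary adapted process. We retain their model and three of their ideas: follow a least-pulled arm, lift it to the first front using one witness coordinate per competitor, and finish with a deterministic certificate for the recommendation.

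Our other tools also have precedents. Waiting for a high posterior sample of a neglected arm is central to the regret analyses of \citet{agrawal2012} and \citet{kaufmann2012}, which also divide time into intervals. Couplings through the sampler's own random variables are used for single-objective Thompson sampling by \citet{fan2022} and \citet{yan2026}. Drawing uniformly from many sets at once through a single random ranking is a standard device, familiar from min-wise hashing \citep{broder1997}.

\paragraph{Contributions.}
We prove the Mixed-front Bound without estimating any probability that involves the algorithm's trajectory. We define two events, one depending only on the rewards and one only on the random seeds. Each is controlled by a union bound, and on their intersection the recommendation is correct. The resulting theorem is stronger than the original: it has a smaller prefactor, no remainder term and, when $d<K-1$, a larger exponent. The only outside result we use is the tail bound for an average of independent subgaussian variables.

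\section{MOMAB PSI Setting}
This section recalls the setting of \citet{saerens2026}. An instance $\nu=(\nu_1,\dots,\nu_K)$ has $K\ge2$ distributions on $\R^d$, $d\ge1$, with means $\mu_1,\dots,\mu_K$. Its marginals are $\sigma$-subgaussian for a given $\sigma>0$: if $X\sim\nu_a$, then $\E\, e^{\lambda(X^c-\mu_a^c)}\le e^{\lambda^2\sigma^2/2}$ for all $c\in[d]$ and $\lambda\in\R$. The coordinates of one reward may be dependent.

\begin{definition}[Pareto Domination and Pareto Set]
A vector $y$ \emph{dominates} $z$ if $y\ne z$ and $y^c\ge z^c$ for all $c\in[d]$. Given vectors $v=(v_a)_{a\in[K]}$ and $I\subseteq[K]$, let $\Pareto(I;v)$ be the set of $i\in I$ such that no $v_j$ with $j\in I$ dominates $v_i$. The \emph{Pareto set} is $\Front:=\Pareto([K];\mu)$.
\end{definition}

Difficulty is measured by the gaps of \citet{auer2016}. Put
\[
  \mathrm m(i,j):=\min_{c\in[d]}(\mu_j^c-\mu_i^c),\qquad
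  \mathrm M(i,j):=\max_{c\in[d]}(\mu_i^c-\mu_j^c).
\]
An arm $i\notin\Front$ has gap $\Delta_i:=\max_{j\in\Front}\mathrm m(i,j)$. An arm $i\in\Front$ has gap $\Delta_i:=\min\{\delta_i^+,\delta_i^-\}$, where
\[
  \delta_i^+:=\min_{j\in\Front\setminus\{i\}}\min\{\mathrm M(i,j),\mathrm M(j,i)\},\qquad
  \delta_i^-:=\min_{j\notin\Front}\bigl((\mathrm M(j,i))_++\Delta_j\bigr),
\]
with $(y)_+=\max\{y,0\}$ and $\min\varnothing=\infty$. The smallest gap $\Delta:=\min_a\Delta_a$ is finite because $K\ge2$.

\section{Algorithm}
We study TTPFTS with the Gaussian posterior for which \citet{saerens2026} state their guarantees (Algorithm~\ref{alg:ttpfts}). Let $N_a(t)$ be the number of pulls of arm $a$ by the end of round $t$, and let $\widehat\mu_a(t)$ be its empirical mean. As in their analysis, the $K$ initial pulls enter these quantities but are not counted as rounds, so $N_a(0)=1$.

\begin{algorithm}[ht]
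  \DontPrintSemicolon
  \caption{TTPFTS with a Gaussian posterior}
  \label{alg:ttpfts}
  \KwIn{scale $\sigma>0$, parameter $\rho\in(0,1)$}
  Pull each arm once\;
  \For{$t=1,2,\dots$}{
    For each $a$, draw $G_{a,t}\sim\mathcal N(0,I_d)$ and set
    $\widetilde\mu_a(t)\leftarrow\widehat\mu_a(t-1)+\sigma G_{a,t}/\sqrt{N_a(t-1)}$\;
    Set $F_1\leftarrow\Pareto([K];\widetilde\mu(t))$ and
    $F_2\leftarrow\Pareto([K]\setminus F_1;\widetilde\mu(t))$\;
    Draw $B_t\sim\operatorname{Bernoulli}(\rho)$\;
    Choose the front $F_1$ if $B_t=1$ or $F_2=\varnothing$, and $F_2$ otherwise\;
    Pull a uniformly random arm of the chosen front\;
    Recommend $\EmpFront{t}\leftarrow\Pareto([K];\widehat\mu(t))$\;
  }
\end{algorithm}

\section{Theoretical Guarantees}
The quantity to be bounded is $e_T(\nu):=\Prob_\nu(\EmpFront{T}\ne\Front)$. Our bound depends on the instance through
\begin{equation}
  \Gamma:=\max_{i,j\in[K]}(\mathrm m(i,j))_+,\qquad
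  g:=1+\frac{\Gamma}{\Delta},\qquad
  \theta:=\frac{8\sigma^2}{\Delta^2},\qquad
  r:=\min\{d,K-1\}.
\end{equation}

\begin{definition}[Separated Instance]
An instance is \emph{separated} if $\Delta>0$. It is \emph{mixed-front separated} if, in addition, $K\ge3$ and $\Front\ne[K]$.
\end{definition}

\begin{theorem}[General Polynomial Bound]
\label{thm:main}
Let $\nu$ be separated and let $0<\gamma\le1/(8rg^2)$. If the integer $T$ satisfies
\begin{equation}
  T^{\gamma/16}\ge\max\bigl\{100,\ \theta,\ 2\sqrt{Kd}\bigr\}
  \qquad\text{and}\qquad
  T^{1/4}\ge\frac{K2^{K-1}}{\rho},
  \label{eq:horizon}
\end{equation}
then $e_T(\nu)\le T^{-\gamma}$.
\end{theorem}

The constants of \citet{saerens2026} are
\begin{equation}
  \beta:=\frac1{8(K-1)g^2},\qquad
  \csel:=\frac{\rho}{K}(3\sqrt\pi)^{-(K-1)},
\end{equation}
together with a horizon $\Tpoly$, which we reproduce in \eqref{eq:their-horizon}. Every $T\ge\Tpoly$ satisfies \eqref{eq:horizon} with $\gamma=\beta$, and this gives their Theorem~4.2.

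\begin{corollary}[Mixed-front Bound]
\label{cor:mixed}
For every mixed-front separated instance $\nu$ and every integer $T\ge\Tpoly$,
\[
  e_T(\nu)\ \le\ T^{-\beta}\ \le\
  \left(K+\tfrac12\right)T^{-\beta}+K\exp\left\{-\frac{\csel}{8}T^{1/4}\right\}.
\]
\end{corollary}

The idea is to cut the $T$ rounds into about $\log T$ blocks. With high probability, each block contains, for each arm, a round whose seeds strongly favor that arm. A least-pulled arm that is still short of samples must be pulled in such a round. The smallest count therefore rises with every block until all arms are well estimated. Appendix~\ref{sec:model} sets up the probability space, and Appendix~\ref{sec:proof} contains the complete proofs.

\section{Discussion}
We proved the polynomial error bound for TTPFTS by separating its randomness from its adaptivity. A direct analysis must handle selection probabilities that change with the history. Asking for a lucky round for \textit{every} arm in every block costs only a factor $K$ in a union bound, and it makes it irrelevant which arm the history has left behind. Table~\ref{tab:comparison} shows what this removes.

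\begin{table}[ht]
  \centering
  \small
  \caption{Ingredients of the two proofs of the Mixed-front Bound.}
  \label{tab:comparison}
  \begin{tabular}{@{}p{0.15\textwidth}p{0.42\textwidth}p{0.36\textwidth}@{}}
    \toprule
    Step & \citet{saerens2026} & This work\\
    \midrule
    Rewards & Ville's inequality, a confidence tube, a second concentration step at time $T$ & One union bound (Lemma~\ref{lem:events})\\[2pt]
    Selection & Predictable hull, conditional selection floors, association inequality & A product of independent seed probabilities (Lemma~\ref{lem:events})\\[2pt]
    Counts & Potential function, augmented indicators, adapted Chernoff bound & The smallest count rises in each block (Lemma~\ref{lem:growth})\\[2pt]
    Constants & Mills' ratio, analytic lemmas, an eight-term horizon & One substitution (Appendix~\ref{subsec:assembly})\\
    \bottomrule
  \end{tabular}
\end{table}

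The exponent improves because a single large perturbation beats all competitors that share a witness coordinate. We pay for one Gaussian tail per coordinate used, where the original proof pays for one per competitor. With two objectives, the exponent $1/(16g^2)$ is thus available for any number of arms.

Our horizon, like the original, is exponential in $K$, and we do not claim that the exponent is optimal. The exponential bounds that \citet{saerens2026} obtain in the special cases $\Front=[K]$ and $K=2$ are separate results, which we do not revisit. Since neither proof of the polynomial bound uses the second front, quantifying its benefit on general instances is a natural next question.

\appendix

\section{Theoretical Finite-time Analysis: Model and Notation}
\label{sec:model}

\subsection{Reward stacks}
Draw in advance independent vectors $X_{a,s}\sim\nu_a$ for $a\in[K]$ and $s\ge1$, and let the $s$-th pull of arm $a$ return $X_{a,s}$. With $\overline X_{a,s}:=(X_{a,1}+\dots+X_{a,s})/s$, we have $\widehat\mu_a(t)=\overline X_{a,N_a(t)}$. For fixed $a$, $c$, $s$ and $\varepsilon>0$, the subgaussian tail bound \citep[Corollary~5.5]{lattimore2020} states that
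\begin{equation}
  \Prob\bigl(|\overline X_{a,s}^{\,c}-\mu_a^c|\ge\varepsilon\bigr)
  \le2\exp\left(-\frac{s\varepsilon^2}{2\sigma^2}\right).
  \label{eq:tail}
\end{equation}

\subsection{Algorithmic randomness}
The \textit{seeds} of round $t$ are the Gaussian vectors $G_{1,t},\dots,G_{K,t}$, the coin $B_t$, and a uniformly random ranking $R_t$ of all $K$ arms. All seeds are independent of each other and of the rewards. We implement the uniform selection in Algorithm~\ref{alg:ttpfts} by pulling the member of the chosen front that comes first in $R_t$. The ranking is independent of everything that determines this front, so by symmetry the pulled arm is uniform on it. The law of the algorithm, and hence $e_T(\nu)$, is unchanged.

\section{General Polynomial Bound}
\label{sec:proof}

Fix a separated instance, an integer $T\ge1$, and a real number $n>0$. We aim to give every arm more than $n$ pulls; the value of $n$ is chosen in Appendix~\ref{subsec:assembly}. Let $\varphi$ and $\overline\Phi$ be the density and the upper tail of $\mathcal N(0,1)$, and put
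\[
  k:=\lceil n\rceil,\qquad
  w_s:=\frac\Delta2\max\Bigl\{1,\sqrt{n/s}\Bigr\},\qquad
  x:=\frac{(\Gamma+\Delta)\sqrt n}{\sigma},\qquad
  p:=\frac{\rho}{K2^{K-1}}\,\overline\Phi(x)^r .
\]

\subsection{Accurate rewards and lucky rounds}
For each ordered pair $a\ne j$, fix a \textit{witness coordinate} $c(a,j)$ that attains the minimum in $\mathrm m(a,j)$. By the definition of $\Gamma$,
\begin{equation}
  \mu_a^{c(a,j)}-\mu_j^{c(a,j)}\ge-\Gamma .
  \label{eq:witness}
\end{equation}

\begin{definition}[Lucky round]
Round $t$ is \emph{lucky} for arm $a$ if $B_t=1$, arm $a$ comes first in $R_t$, and
\[
  G_{a,t}^{c(a,j)}\ge x
  \quad\text{and}\quad
  G_{j,t}^{c(a,j)}\le0
  \qquad\text{for every }j\ne a .
\]
\end{definition}

Split the first $k\lfloor T/k\rfloor$ rounds into $k$ \textit{blocks} of $\lfloor T/k\rfloor$ consecutive rounds, and define
\begin{align*}
  \Acc&:=\bigl\{\|\overline X_{a,s}-\mu_a\|_\infty<w_s
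     \text{ for all }a\in[K]\text{ and }s\ge1\bigr\},\\
  \Luck&:=\{\text{each arm has a lucky round in each block}\}.
\end{align*}

\begin{lemma}[Two union bounds]
\label{lem:events}
$\Prob(\Acc^{\mathsf c})\le2Kd\,(n+\theta)\,e^{-n/\theta}$ and\/
$\Prob(\Luck^{\mathsf c})\le Kk\,e^{-p\lfloor T/k\rfloor}$.
\end{lemma}

\begin{proof}
We have $sw_s^2/(2\sigma^2)=\max\{s,n\}/\theta$. Sum \eqref{eq:tail} over $a$, $c$ and $s$, and compare the nonincreasing terms with an integral:
\[
  \Prob(\Acc^{\mathsf c})
  \le2Kd\sum_{s\ge1}e^{-\max\{s,n\}/\theta}
  \le2Kd\int_0^\infty e^{-\max\{s,n\}/\theta}\,\mathrm ds
  =2Kd\,(n+\theta)\,e^{-n/\theta}.
\]
A round is lucky for $a$ when the coin shows $1$, the ranking starts with $a$, at most $r$ specified Gaussian entries are at least $x$, and $K-1$ other specified entries are nonpositive. These requirements concern independent variables, so they hold together with probability at least $p$. Different rounds have independent seeds. A given block therefore has no lucky round for $a$ with probability at most $(1-p)^{\lfloor T/k\rfloor}\le e^{-p\lfloor T/k\rfloor}$. Sum over the $K$ arms and the $k$ blocks.
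\end{proof}

\subsection{Deterministic count growth and recommendation certificate}

\begin{lemma}[Count growth]
\label{lem:growth}
On $\Acc\cap\Luck$, every arm $a$ has $N_a(T)>n$.
\end{lemma}

\begin{proof}
Counts start at $1$ and never decrease, and there are $k\ge n$ blocks. It thus suffices to show that if the smallest count is $s\le n$ at the start of a block, then it exceeds $s$ at the end.

Suppose instead that some arm $a$ ends the block with count $s$, so that $a$ is not pulled during the block. Let $t$ be a round of the block that is lucky for $a$. We have $N_a(t-1)=s$, and all other counts are at least $s$. Since $w$ is nonincreasing, all empirical means at time $t-1$ have error less than $w_s=\frac\Delta2\sqrt{n/s}$ in every coordinate. For $j\ne a$ and $c=c(a,j)$, inequality \eqref{eq:witness} and the definition of a lucky round give
\[
  \widetilde\mu_a^c(t)-\widetilde\mu_j^c(t)
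  \ >\ -\Gamma-2w_s+\frac{\sigma x}{\sqrt s}
  \ =\ \Gamma\Bigl(\sqrt{n/s}-1\Bigr)\ \ge\ 0 .
\]
Hence no sample dominates $\widetilde\mu_a(t)$, and $a$ lies on the first front. Because $B_t=1$ and $a$ comes first in $R_t$, arm $a$ is pulled in round $t$, a contradiction.
\end{proof}

\begin{lemma}[Recommendation certificate]
\label{lem:certificate}
If $\|\widehat\mu_a(T)-\mu_a\|_\infty<\Delta/2$ for all $a$, then $\EmpFront{T}=\Front$.
\end{lemma}

\begin{proof}
Under the hypothesis, a true lead of at least $\Delta$ in a coordinate remains a strict empirical lead. Each $j\notin\Front$ trails some $j^\star\in\Front$ by at least $\Delta_j\ge\Delta$ in every coordinate, so $j\notin\EmpFront{T}$.

Now let $i\in\Front$. To show $i\in\EmpFront{T}$, it suffices to check that $\mathrm M(i,j)\ge\Delta$ for every $j\ne i$. If $j\in\Front$, then $\mathrm M(i,j)\ge\delta_i^+\ge\Delta$. If $j\notin\Front$, then $\mu_{j^\star}$ does not dominate $\mu_i$, so some coordinate $c$ has $\mu_i^c\ge\mu_{j^\star}^c\ge\mu_j^c+\Delta$.
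\end{proof}

\subsection{End-to-end assembly}
\label{subsec:assembly}
Since $w_s=\Delta/2$ for $s>n$, Lemmas~\ref{lem:growth} and~\ref{lem:certificate} show that the recommendation is correct on $\Acc\cap\Luck$. By Lemma~\ref{lem:events}, for all $T\ge1$ and $n>0$,
\begin{equation}
  e_T(\nu)\le2Kd\,(n+\theta)\,e^{-n/\theta}+Kk\,e^{-p\lfloor T/k\rfloor}.
  \label{eq:master}
\end{equation}
It remains to choose $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u:=T^{\gamma/16}$ and $n:=20\,\theta\log u$. As $u\ge100$, we have $1+20\log u\le u$. Together with \eqref{eq:horizon}, this shows that $4Kd$, $n+\theta$ and $k$ are each at most $u^2$.

Next we bound $p$. We have $x^2=8g^2n/\theta=160g^2\log u$. Hence $x\ge22$, and $rx^2=10rg^2\gamma\log T\le\frac54\log T$. Integrating the density over $[x,x+1]$ gives
\[
  \overline\Phi(x)\ge\varphi(x+1)\ge e^{-x^2/2-x-3/2}\ge e^{-11x^2/20},
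\]
where the last step uses $x\ge22$. Thus $\overline\Phi(x)^r\ge T^{-11/16}$, and the second condition in \eqref{eq:horizon} yields
\[
  pT\ge T^{1-1/4-11/16}=T^{1/16}=u^{1/\gamma}\ge u^8 .
\]
It follows that $p\lfloor T/k\rfloor\ge pT/k-1\ge u^6-1\ge20\log u$.

In \eqref{eq:master}, both exponentials are therefore at most $u^{-20}$, and both prefactors are at most $u^4/2$. We conclude that $e_T(\nu)\le u^{-16}=T^{-\gamma}$.
\end{proof}

\subsection{Recovering the original horizon}
With $\mathcal L(y):=8\log(4\max\{e,y\})$, the horizon of \citet{saerens2026} is $\Tpoly:=\lceil e^{\lambda_0}\rceil$, where
\begin{equation}
\begin{aligned}
  \lambda_0:=\max\biggl\{&
    \frac8\beta\log(4Kd),\ \
    \frac{16}\beta\Bigl(\log\bigl[4Kd\,(\tfrac98\theta\beta)^2\bigr]\Bigr)_+,\ \
    \frac{64}\beta\log\frac{64}\beta,\ \
    4\log\max\Bigl\{e,\frac{16\log K}{\csel}\Bigr\},\\
  & \frac2{\theta\beta},\ \
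    \frac{16(K-1)}3\log\frac{16(K-1)}3,\ \
    \mathcal L\Bigl(\frac{9K\theta\beta}{4\csel}\Bigr),\ \
    \mathcal L\Bigl(\frac{16\beta}{\csel}\Bigr)\biggr\}.
\end{aligned}
\label{eq:their-horizon}
\end{equation}
We have reordered the entries so that only the first line is needed.

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
Let $T\ge\Tpoly$ and $u:=T^{\beta/16}$. Since $\log T\ge\lambda_0$, the first four entries of \eqref{eq:their-horizon} give, in order,
\[
  4Kd\le u^2,\qquad
  \theta\beta\le u^{1/2},\qquad
  \frac{64}\beta\le u^{1/4},\qquad
  T^{1/4}\ge\frac1{\csel}\ge\frac{K2^{K-1}}\rho .
\]
The third inequality implies $u\ge100$, and the product of the second and third implies $\theta\le u$. So \eqref{eq:horizon} holds with $\gamma=\beta$. Moreover $\beta\le1/(8rg^2)$, because $r\le K-1$. Theorem~\ref{thm:main} now gives $e_T(\nu)\le T^{-\beta}$.
\end{proof}

\end{document}
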